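\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Tc}{\mathcal T}

\newtheorem{Lm}{Lemma}[section]
\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]

\title{Multiscale Gradient Method With Inexact Oracle and the Complexity of Non-Convex Optimization for Every Modulus of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a non-convex function on a Euclidean space whose gradient has a concave modulus of continuity $\om$, and let the initial gap be at most $\Delta$. The gradient method reduces the gradient norm to the order of $\e=\om(r)$ in $N=\Delta/(\e r)$ steps. We prove that, for every $\om$ and every $\Delta\ge\e r$, the dimension-independent oracle complexity of this problem is
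\[
N\exp\big(-\Theta(\sqrt J)\big),\qquad J=\int_r^R\Big(\frac{\e}{\om(s)}\Big)^2\frac{ds}{s},\qquad R\,\om(R)=\Delta,
\]
up to absolute constants in the accuracy, the prefactor and the exponent. The upper bound is attained by a deterministic multiscale method, which knows $\om$ and $\Delta$ and also solves composite problems with a two-sided inexact oracle. The lower bound holds for randomized methods with any local oracle. For $G$-Lipschitz $L$-smooth functions and sufficiently small $\e/G$, the complexity is $N\exp(-\Theta(\frac{\e}{G}\sqrt{\ln N}))$ with $N=L\Delta/\e^2$. For $(\delta,\e)$-Goldstein stationarity, with $G,\Delta,\e$ fixed and $\e/G$ sufficiently small, the randomized complexity is $\delta^{-1}\exp(-\Theta(\frac{\e}{G}\sqrt{\ln(1/\delta)}))$ as $\delta\to0$.
\end{abstract}

\section*{Introduction}

We study how many oracle calls are needed to find an approximate stationary point of the problem
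\begin{equation}\label{eq:prob}
\min_{x\in X\subseteq\R^d}\{\psi(x):=f(x)+h(x)\}.
\end{equation}
Here $X$ is closed and convex, $h$ is a simple convex function which is finite on $X$, and $f$ is a non-convex function given by an oracle.

Devolder, Glineur and Nesterov \cite{DGN} observed that a lack of smoothness can be treated as an oracle error $\delta$, at the price of a constant $L(\delta)$ in the quadratic model. This led to the universal methods of \cite{Nes}. Non-convex problems with H\"older-continuous gradient were treated in \cite{GLZ}. Our starting point is the paper of Dvurechensky \cite{Dv}, which analyzes the gradient method for \eqref{eq:prob} under a general dependence $L(\delta)$. The analysis rests on a counting argument. Each step either finds a point which is stationary with accuracy of order $\e$, or decreases $\psi$ by about $\e r$, where $r$ is the distance over which the gradient can change by $\e$. Hence $N=\Delta/(\e r)$ steps suffice, up to a constant.

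This count is known to be optimal for Lipschitz-continuous gradients \cite{CDHS} and for H\"older-continuous gradients, in the latter case even in a fixed dimension \cite{ZLS}. For $G$-Lipschitz functions, $O(G^2\Delta/(\delta\e^3))$ calls suffice to find a $(\delta,\e)$-Goldstein stationary point \cite{ZLJSJ,DDLPY,CMO}. Kornowski \cite{Kor} proved a matching lower bound for zero-respecting methods when $\Delta/(\delta\e)\le cG^2/\e^2$. For $G$-Lipschitz $\rho$-weakly convex functions, Li and Pan \cite{LP} proved that the known bound is optimal when $\Delta\le(G^2/\rho)\exp(G^2/(200\e^2))$.

Each of these lower bounds either lets the gradient grow like a power of the distance or restricts $\Delta$. To the best of our knowledge, the true complexity has not been determined without such assumptions. We determine it for every modulus of continuity. Unlike $N$, the answer depends on the values of $L(\delta)$ for all errors $\delta$ between $\e r$ and $\Delta$.

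The results are the following. The norm is Euclidean throughout, and $N$ and $J$ are as in the abstract.
\begin{enumerate}
\item We give a method for \eqref{eq:prob} which makes the norm of the gradient mapping at most $12\e$ in $CN\exp(-c\sqrt J)$ calls of a two-sided inexact oracle (Theorem \ref{Th:up}).
\item We prove that, for every modulus and in high dimension, any randomized method with a local oracle needs $\lfloor2^{-12-\sqrt J}N\rfloor$ calls to make the gradient norm at most $c_0\e$ (Theorem \ref{Th:low}). This is the main result. It holds for arbitrarily large $\Delta$.
\item We deduce the complexity of smooth Lipschitz problems, and the dependence of the complexity of Goldstein stationarity on $\delta$, for sufficiently small $\e/G$ (Corollaries \ref{Cor:sm} and \ref{Cor:gold}).
\end{enumerate}

The upper bound uses the fact that a long descent path cannot turn sharply at all scales, and that it can be extrapolated where it is straight. The same fact underlies the bounds of Bourgain \cite{Bou} and Matou\v sek \cite{Mat} on embeddings of trees. Extrapolation along the last displacement is the pattern move of \cite{HJ}. In the lower bound, the profile attached to a single marker is modeled on the embedding in \cite{Bou}. Regularization of a hard function by a sup-convolution appears in \cite{LP}, and the smoothness of convex envelopes is a classical theme \cite{KK}. The final random rotation follows \cite{CDHS}. The system of markers and the envelope in squared coordinates (Subsections \ref{SS:mark} and \ref{SS:env}) are, as far as we know, new.

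Section \ref{S:IO} defines the oracle and gives examples. Section \ref{S:Alg} contains the method, Section \ref{S:Low} the lower bound, and Section \ref{S:Cor} the corollaries.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants, which may change from line to line. Inequalities, squares, minima and the product $u\circ v$ of vectors are understood coordinatewise. We put $z_{>k}=(z_j)_{j>k}$ and define $z_{\ge k}$ similarly.

\section{Inexact Oracle}\label{S:IO}

A \emph{modulus} is a non-zero continuous concave non-decreasing function $\om$ on $[0,\infty)$ with $\om(0)=0$. Put
\[
\ell(s)=\frac{\om(s)}s,\qquad \Omega(u)=\int_0^u\om(s)\,ds,\qquad e_s(u)=s\om(s)+\ell(s)u^2 .
\]
The function $\ell$ is non-increasing, so $\om(u)\le\om(s)\max\{1,u/s\}$. Hence, for all $s>0$ and $u\ge0$,
\begin{equation}\label{eq:es}
\Omega(u)\le\tfrac12e_s(u),\qquad \om(s)u\le\tfrac12e_s(u).
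\end{equation}

\begin{Def}\label{D:IO}
Let $r>0$. The function $f$ has an \emph{$(\om,r)$-oracle} on $X$ if, for any $x\in X$ and any scale $s\ge r$, one can calculate $\tilde f\in\R$ and $\tilde g\in\R^d$ such that
\begin{equation}\label{eq:or}
|f(y)-\tilde f-\la\tilde g,y-x\ra|\le e_s(\|y-x\|),\qquad y\in X.
\end{equation}
\end{Def}

This is the oracle of \cite{Dv} with $\delta=s\om(s)$ and $L(\delta)=2\ell(s)$, except that we require the inequality from both sides. Errors below $r\om(r)$ are never requested, so this quantity plays the role of the uncontrolled error.

For a gap $\Delta\ge r\om(r)$, define $R$ by $R\om(R)=\Delta$ and set
\begin{equation}\label{eq:NJ}
\e=\om(r),\qquad N=\frac{\Delta}{\e r},\qquad J=\int_r^R\Big(\frac{\e}{\om(s)}\Big)^2\frac{ds}s .
\end{equation}
In the proofs we measure lengths in units of $r$ and values in units of $\e r$. Then $r=\e=1$ and $\Delta=N$. Let $\rho$ be the inverse of $s\mapsto s\om(s)$, and let $H(a)=\om(\rho(a))=a/\rho(a)$. On $[1,\infty)$ the function $H$ is non-decreasing and $1\le H(a)\le\sqrt a$. Since $ds/s\le da/a\le2\,ds/s$ for $a=s\om(s)$, we have
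\begin{equation}\label{eq:I}
J\le I:=\int_1^N\frac{da}{aH(a)^2}\le2J .
\end{equation}

\subsection{Function with Uniformly Continuous Gradient}
Let $\|\nabla f(x)-\nabla f(y)\|\le\om(\|x-y\|)$. By \eqref{eq:es}, the pair $(f(x),\nabla f(x))$ satisfies \eqref{eq:or} at all scales. It still does so for $s\ge r$ if the value has an error up to $\e r/4$ and the gradient has an error up to $\e/2$.

For $\om(s)=L_\nu s^\nu$ with $\nu\in(0,1]$, we get $N=L_\nu^{1/\nu}\Delta\e^{-(1+\nu)/\nu}$ and $J\le1/(2\nu)$.

\subsection{Smooth Function with Bounded Gradient}
Let $\om(s)=\min\{Ls,G\}$ and $r\le G/L$. Then $\e=Lr$ and $N=L\Delta/\e^2$. If $\Delta\le G^2/L$, then $J\le1/2$. Otherwise $J=\frac12(1-\e^2/G^2)+(\e/G)^2\ln(L\Delta/G^2)$. Since $u\ln(1/u)\le1/2$ on $(0,1]$, in both cases
\begin{equation}\label{eq:Jlip}
\big|J-(\e/G)^2\ln N\big|\le\tfrac12 .
\end{equation}

\section{Multiscale Gradient Method for Problems with Inexact Oracle}\label{S:Alg}

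For $x\in X$ and $s\ge r$, let $P_s(x)\in X$ minimize
\[
m(y)=\tilde f+\la\tilde g,y-x\ra+2\ell(s)\|y-x\|^2+h(y)
\]
over $X$, with an error in value of at most $s\om(s)$. The \emph{gradient mapping} is $4\ell(r)(x-P_r(x))$. If $X=\R^d$, $h=0$ and all calculations are exact, it equals $\nabla f(x)$. By \eqref{eq:or},
\[
\psi(y)+\ell(s)\|y-x\|^2-s\om(s)\le m(y)\le\psi(y)+3\ell(s)\|y-x\|^2+s\om(s).
\]
Therefore
\begin{equation}\label{eq:prox}
\psi(P_s(x))+\ell(s)\|P_s(x)-x\|^2\le\psi(u)+3\ell(s)\|u-x\|^2+3s\om(s),\qquad u\in X.
\end{equation}

In normalized units, the method uses three operations.
\begin{itemize}
\item[(A1)] A \emph{step} from $x\in X$ either stops the method with a solution or returns $x^+\in X$ with $\psi(x)-\psi(x^+)\ge1+\|x^+-x\|$.
\item[(A2)] An \emph{evaluation} at $x\in X$ returns $\tilde\psi(x)$ with $|\tilde\psi(x)-\psi(x)|\le1$.
\item[(A3)] A \emph{correction} of $y\in\R^d$ with tolerance $\eta\ge1$ returns $y^+\in X$ such that
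\[
\psi(y^+)+\|y^+-u\|\le\psi(u)+8\eta\qquad\text{for all }u\in X\text{ with }\|u-y\|\le\eta/H(\eta).
\]
\end{itemize}

\begin{Lm}\label{Lm:ops}
With an $(\om,1)$-oracle and $\om(1)=1$, each operation takes one oracle call. A step stops only at a point where the gradient mapping has norm at most $12$.
\end{Lm}
\begin{proof}
For (A1), put $x^+=P_1(x)$ and $b=\|x^+-x\|$, and stop if $b\le3$. Otherwise \eqref{eq:prox} with $u=x$ gives a decrease of at least $b^2-3\ge b+1$. For (A2), use \eqref{eq:or} with $y=x$ and $s=1$.

For (A3), let $s=\rho(\eta)=\eta/H(\eta)$, let $\bar y$ be the projection of $y$ onto $X$, and put $y^+=P_s(\bar y)$. Then $\|u-\bar y\|\le s$, so \eqref{eq:prox} gives $\psi(y^+)+\ell(s)\|y^+-\bar y\|^2\le\psi(u)+6\eta$. It remains to add the inequality
\[
\|y^+-u\|\le s+\ell(s)\|y^+-\bar y\|^2+\frac1{4\ell(s)}
\]
and to note that $s\le\eta$ and $1/\ell(s)\le\eta$.
\end{proof}

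From now on we use only (A1)--(A3), the bound $N\ge1$ on the initial gap, and the following property: $H:[1,\infty)\to[1,\infty)$ is non-decreasing and $H(a)\le H(1)\sqrt a$. Let $I$ be the integral in \eqref{eq:I}. If $I<200$, the method simply repeats steps. Otherwise put $\Gamma=I^{1/4}$, $a_0=\lceil I\rceil$, $p_0=1$, and
\begin{gather*}
H_k=H(a_k),\qquad \eta_k=\frac{a_k}{48\Gamma},\qquad s_k=\frac{\eta_k}{H_k},\qquad \beta_k=\frac{s_k}{4a_k}=\frac1{192\,\Gamma H_k},\qquad \theta_k=\frac1{2IH_k^2},\\
a_{k+1}=a_k\sqrt{4+\beta_k^2/20},\qquad p_{k+1}^2=p_k^2-\theta_k .
\end{gather*}
Let $K$ be the first index with $a_K>N$. Since $I\le\ln N$, we have $K\ge1$. Also $1\le\eta_k\le a_k$ and $2a_k\le a_{k+1}\le2.5a_k$. Comparing $H_k^{-2}$ with the integrals over $[a_k,a_{k+1}]$ and over $[a_k/2,a_k]$, we obtain
\begin{equation}\label{eq:sumH}
\frac I2\le I-\ln a_0\le\sum_{k<K}H_k^{-2}\le\frac I{\ln2}.
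\end{equation}
In particular, $1/2\le p_k\le1$ for $k\le K$. Let $\Phi_k(a,v)=(a^2+p_k^2\|v\|^2)^{1/2}$. This is a norm of the pair $(a,v)$.

\medskip
\noindent\textbf{Algorithm 1 (Multiscale Gradient Method).} Call $\mathrm{Descend}_K$ at the starting point, and terminate as soon as some step stops. The procedure $\mathrm{Descend}_0$ makes $a_0$ consecutive steps and returns the last point. The procedure $\mathrm{Descend}_{k+1}(x_0)$ does the following.
\begin{enumerate}
\item Set $x_1=\mathrm{Descend}_k(x_0)$. Choose a unit vector $u_1$ with $x_1-x_0=\|x_1-x_0\|u_1$.
\item For $j=0,\dots,\lceil96\Gamma^2H_k\rceil$, let $y_j$ be the correction of $x_1+js_ku_1$ with tolerance $\eta_k$.
\item If, for some $j$,
\begin{equation}\label{eq:test}
\tilde\psi(x_1)-\tilde\psi(y_j)\ge\Phi_k(a_k/2,\,y_j-x_1)+2,
\end{equation}
return $\mathrm{Descend}_k(y_j)$ for one such $j$. Otherwise return $\mathrm{Descend}_k(x_1)$.
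\end{enumerate}

\begin{Lm}\label{Lm:desc}
If $k\le K$ and $\mathrm{Descend}_k(x)$ returns $x'$, then $\psi(x)-\psi(x')\ge\Phi_k(a_k,x'-x)$.
\end{Lm}
\begin{proof}
For $k=0$ this follows from (A1). Assume the claim for some $k<K$, and omit the index $k$.

If some $y_j$ passes \eqref{eq:test}, the three consecutive moves decrease $\psi$ by at least $\Phi(a,\cdot)$, $\Phi(a/2,\cdot)$ and $\Phi(a,\cdot)$. By the triangle inequality, the total decrease is at least $\Phi(2.5a,x'-x_0)\ge\Phi_{k+1}(a_{k+1},x'-x_0)$.

Suppose that all tests fail, and let $x_2$ be the returned point. Write $v_i=x_i-x_{i-1}=\|v_i\|u_i$ with unit vectors $u_i$, and put $\alpha_i=p\|v_i\|/a$ for $i=1,2$. We claim that
\begin{equation}\label{eq:turn}
\alpha_2>\Gamma\qquad\text{or}\qquad\alpha_2\|u_1-u_2\|>\beta .
\end{equation}
Otherwise $\|v_2\|\le2\Gamma a=96\Gamma^2Hs$ and $\|v_2\|\|u_1-u_2\|\le s/2$. Then some point $x_1+jsu_1$ lies within distance $s\le\eta/H(\eta)$ of $x_2$. Moreover,
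\[
\Phi(a,v_2)-\Phi(a/2,v_2)\ge\frac{3a}{8\sqrt{1+\alpha_2^2}}\ge\frac a{4\Gamma}=12\eta .
\]
Using (A3) with $u=x_2$, we get
\[
\psi(x_1)-\psi(y_j)\ge\Phi(a,v_2)+\|y_j-x_2\|-8\eta\ge\Phi(a/2,y_j-x_1)+4\eta .
\]
So $y_j$ passes \eqref{eq:test}. This contradiction proves \eqref{eq:turn}.

Let $\gamma_i=(1+\alpha_i^2)^{1/2}$. The total decrease is at least $a(\gamma_1+\gamma_2)$. Hence it suffices to show that
\[
W:=(\gamma_1+\gamma_2)^2-4-p_{k+1}^2\|v_1+v_2\|^2/a^2\ge\beta^2/20 .
\]
We have $p_{k+1}^2\le(1-\theta)p^2$ and
\begin{align*}
p^2\|v_1+v_2\|^2/a^2&=(\alpha_1+\alpha_2)^2-\alpha_1\alpha_2\|u_1-u_2\|^2,\\
(\gamma_1+\gamma_2)^2-4&=(\alpha_1+\alpha_2)^2+2(\gamma_1\gamma_2-1-\alpha_1\alpha_2).
\end{align*}
Together with $\gamma_1^2\gamma_2^2-(1+\alpha_1\alpha_2)^2=(\alpha_1-\alpha_2)^2$, this gives
\[
W\ge\theta(\alpha_1+\alpha_2)^2+\tfrac12\alpha_1\alpha_2\|u_1-u_2\|^2+\frac{(\alpha_1-\alpha_2)^2}{\gamma_1\gamma_2}.
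\]
If $\alpha_2>\Gamma$, the first term is at least $\theta\Gamma^2\ge\beta^2$. Otherwise the second alternative in \eqref{eq:turn} holds, and in particular $\alpha_2>\beta/2$. If $\alpha_1\ge\alpha_2/2$, the second term is at least $\beta^2/4$. If $\alpha_1<\alpha_2/2$, the third term is at least $\alpha_2^2/(4+4\alpha_2^2)\ge\beta^2/20$.
\end{proof}

\begin{Lm}\label{Lm:count}
The method stops after at most $CNe^{-c\sqrt I}$ steps and at most $CH(1)Ne^{-c\sqrt I}$ corrections and evaluations.
\end{Lm}
\begin{proof}
For $I<200$ this follows from (A1). Let $I\ge200$. Since $a_K>N$, Lemma \ref{Lm:desc} shows that $\mathrm{Descend}_K$ cannot return a point, so some step stops. By \eqref{eq:sumH}, $\sum_{k<K}\beta_k^2\ge c\sqrt I$. Thus the number of steps is at most
\[
2^Ka_0=a_K\prod_{k<K}(1+\beta_k^2/80)^{-1/2}\le2.5\,Ne^{-c\sqrt I}.
\]
There are at most $2^{K-k-1}$ calls of $\mathrm{Descend}_{k+1}$. Apart from its recursive calls, each makes at most $C\sqrt IH_k\le CH(1)a_0\,2.5^{k/2}$ corrections and evaluations. Since $\sqrt{2.5}<2$, the total is at most $CH(1)2^Ka_0$.
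\end{proof}

Lemmas \ref{Lm:ops} and \ref{Lm:count}, together with \eqref{eq:I} and $H(1)=1$, prove the following.

\begin{Th}\label{Th:up}
Let $f$ have an $(\om,r)$-oracle on $X$, and let the starting point $x_0\in X$ satisfy $\psi(x_0)-\inf_X\psi\le\Delta$, where $\Delta\ge r\om(r)$. Let $\e,N,J$ be given by \eqref{eq:NJ}. Then the method finds a point where the gradient mapping has norm at most $12\e$ in at most
\[
CN\exp(-c\sqrt J)
\]
oracle calls. Each call is accompanied by at most one projection and one inexact prox-mapping.
\end{Th}

\section{Lower Complexity Bound}\label{S:Low}

Let $\mathcal F(\om,\Delta)$ consist of all differentiable functions $f:\R^d\to\R$, in all dimensions $d$, such that
\[
\|\nabla f(x)-\nabla f(y)\|\le\om(\|x-y\|),\qquad f(0)-\inf f\le\Delta .
\]
An oracle is \emph{local} if its answer at $x$ is the same for any two functions which coincide near $x$.

\begin{Th}\label{Th:low}
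There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\om$ be any modulus, $r>0$ and $\Delta\ge r\om(r)$, and let $\e,N,J$ be given by \eqref{eq:NJ}. Suppose that a randomized method makes fewer than
\[
\big\lfloor2^{-12-\sqrt J}N\big\rfloor
\]
calls of a local oracle. Then there is $f\in\mathcal F(\om,\Delta)$, in dimension $O(N^4)$, on which the output $x$ of the method satisfies $\|\nabla f(x)\|>c_0\e$ with probability at least $0.9$.
\end{Th}

We work in normalized units. Replacing $\om(s)$ by $\min\{s,\om(s)\}$ only shrinks the class and does not change $N$ or $J$. So we assume that $\om(s)=s$ on $[0,1]$, and we set $\ell(0)=1$. Put
\[
n=\lfloor\sqrt J\rfloor+1,\qquad T=\lfloor2^{-n-11}N\rfloor,\qquad g_i=2^{i+10}\quad(i=1,\dots,n).
\]
We may assume that $T\ge1$. We build a chain of $T$ coordinates, which a method has to discover one at a time.

Progress along the chain is recorded by $n$ markers. Advancing all of them together gains value at rate $n$, while the point moves at speed $O(\sqrt{n+J})$. Thus $n\approx\sqrt J$ markers give a constant slope. Their weights grow geometrically, and this costs the factor $2^n$ in $T$.

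\subsection{Markers}\label{SS:mark}

Let $\varphi(a)=0$ for $a\le0$, $\varphi(a)=a$ on $[0,1]$, and $\varphi(a)=\rho(a)/\sqrt a$ for $a\ge1$. On $[1,\infty)$, the function $\varphi^2=1/\ell(\rho)$ is non-decreasing and $\varphi(a)^2/a=H(a)^{-2}\le1$ is non-increasing. Hence $\varphi$ is Lipschitz, and $0\le\varphi'\le\varphi/(2a)$ for almost all $a\ge1$. It follows that
\begin{equation}\label{eq:phi}
\varphi'(a)^2\le\frac1{4aH(a)^2}\le\frac1{4a},\qquad\varphi'(a)^2\le\tfrac12(\ln\varphi)'(a)\qquad\text{for almost all }a\ge1 .
\end{equation}

For $t\in[0,T]^n$, put $t_{n+1}=0$, $D_0=0$ and $D_i=t_i-t_{i+1}$. We call $t$ \emph{admissible} if
\[
D_0\le D_1\le\dots\le D_n .
\]
In particular, $t_1\ge\dots\ge t_n$. Define the value $F(t)$ and the vector $z(t)\in\R_+^T$ by
\[
F(t)=\sum_{i=1}^ng_it_i,\qquad\zeta_t(v)=\max_i\sqrt{g_i}\,\varphi\big(g_i(t_i-v)\big),\qquad z_j(t)=\Big(\int_{j-1}^j\zeta_t(v)^2dv\Big)^{1/2}.
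\]
We have $0\le F\le2g_nT\le N$, and $z$ is continuous and non-decreasing in $t$. Moreover,
\begin{equation}\label{eq:front}
z_j(t)=0\ \text{ if }t_1\le j-1,\qquad z_j(t)\ge32\ \text{ if }t_1\ge j .
\end{equation}
The second property holds because then $z_j^2\ge\int_0^{g_1}\varphi^2\ge g_1-1$.

\begin{Lm}[Cutting]\label{Lm:cut}
Let $t$ be admissible, $k\in\{0,\dots,T\}$ and $t_i'=\min\{t_i,k\}$. Then $t'$ is admissible. If $y:=\|z_{>k}(t)\|\ge1$, then $F(t)-F(t')\le10y\om(y)$.
\end{Lm}
\begin{proof}
We may assume that $t_1>k$. Let $l$ be the last index with $t_l>k$. The gaps of $t'$ are $0,\dots,0,k-t_{l+1},D_{l+1},\dots,D_n$, and $0\le k-t_{l+1}\le D_l$. So $t'$ is admissible.

Let $a=\max_ig_i(t_i-k)$. For $i<l$ we have $D_i\le D_{l-1}\le t_{l-1}-k$, and hence $t_i-k\le(l-i)(t_{l-1}-k)$. Therefore
\[
F(t)-F(t')\le a+a\sum_{j\ge0}(j+1)2^{-j}=5a .
\]
If $a\le2$, we are done, since $y\om(y)\ge1$. Otherwise, using only the marker which attains $a$, we get
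\[
y^2\ge\int_0^a\varphi^2\ge\frac a2\varphi(a/2)^2=\rho(a/2)^2 .
\]
Thus $a/2\le y\om(y)$.
\end{proof}

\begin{Lm}[Advancing]\label{Lm:adv}
Let $t$ be admissible and $t_1<T$. Then there is a non-zero $\dot t\in\R^n_+$ such that $t+\lambda\dot t$ is admissible for small $\lambda>0$, and
\[
\limsup_{\lambda\downarrow0}\lambda^{-1}\|z(t+\lambda\dot t)-z(t)\|\le2\sum_ig_i\dot t_i .
\]
\end{Lm}
\begin{proof}
Let $A_i$ be the set of numbers $g_i(t_i-v)$, where $v\in[0,t_i)$ and the index $i$ attains the maximum in $\zeta_t(v)$. Put $\kappa_i=\int_{A_i}\varphi'^2$. We have $\|z(t')-z(t)\|\le\|\zeta_{t'}-\zeta_t\|_{L^2[0,T]}$. For almost all $v$, the right derivative of $\zeta_{t+\lambda\dot t}(v)$ at $\lambda=0$ is the largest of the derivatives of the active terms. By dominated convergence, for any $\dot t\ge0$ the upper limit in the lemma is at most
\begin{equation}\label{eq:speed}
\Big(\sum_i(g_i\dot t_i)^2\kappa_i\Big)^{1/2}.
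\end{equation}

Put $E_0=0$ and $E_i=g_iD_i$. This sequence is non-decreasing, and $E_n\le N$. Let $a\in A_i$. If $i<n$, comparison with marker $i+1$ gives $\varphi(a)\ge\sqrt2\,\varphi(2(a-E_i))$, which forces $a<2E_i$. If $i=n$, then $a\le E_n$. Comparison with marker $i-1$ gives $\sqrt2\,\varphi(a)\ge\varphi(E_{i-1})$, which is trivially true for $i=1$.

Now we estimate $\kappa_i$. The interval $[0,1]$ contributes at most $1$. By \eqref{eq:phi}, each of the sets $A_i\cap[1,E_{i-1}]$ and $[E_i,2E_i]\cap[1,\infty)$ contributes at most $\frac14\ln2$. Hence
\[
\kappa_i\le\frac32+\int_{[E_{i-1},E_i]\cap[1,\infty)}\frac{da}{4aH(a)^2}.
\]
This has two consequences. First, $\sum_i\kappa_i\le2n+J/2$ by \eqref{eq:I}. Second, if $D_i=D_{i-1}$, then $E_i=2E_{i-1}$ and $\kappa_i\le2$.

Suppose that $D_0<D_1<\dots<D_n$. Take $\dot t_i=1/g_i$. Admissibility is preserved, and \eqref{eq:speed} is at most $\sqrt{2n+J/2}\le2n$, as required.

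Otherwise there is a maximal run $D_k=\dots=D_l$ with $0\le k<l\le n$. Take $\dot t_i=1$ for $k<i\le l$ and $\dot t_i=0$ for all other $i$. Then $D_l$ increases, $D_k$ decreases if $k\ge1$, and the other gaps are unchanged. Since the run is maximal, admissibility is preserved for small $\lambda$. All moving markers have $\kappa_i\le2$, so \eqref{eq:speed} is at most $\sqrt2\sum_ig_i\dot t_i$.
\end{proof}

\subsection{Envelope in Squared Coordinates}\label{SS:env}

We now extend $F$ from the points $z(t)$ to all of $\R^T_+$ without creating stationary points. The extension is concave as a function of the squares of the coordinates.

A \emph{plan} consists of an admissible $t$, a vector $w\in\R^T$, and a source $\sigma(j)\in\{j,\dots,T,*\}$ for each $j$. One may think that coordinate $j$ needs $w_j^2$ units of a resource. They are either taken from a stock $l\ge j$ or bought, which is denoted by $*$. Define the prices $\Lambda_j$, the value $V$ of the plan, and its usage $Y$ of the stocks by
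\begin{gather*}
\Lambda_j(t)=100\,\ell(\|z_{\ge j}(t)\|),\qquad Y_l=\sum_{j:\,\sigma(j)=l}w_j^2,\\
V=F(t)-100\,\Omega(\|z(t)-w\|)-\frac12\sum_{j:\,\sigma(j)=*}\Lambda_j(t)w_j^2 .
\end{gather*}
The prices are at most $100$, non-decreasing in $j$, and non-increasing in $t$. For $\pi\in\Pi=[0,200]^T$ and $\xi\in\R_+^T$, let
\[
\Psi(\pi)=\max_{\text{plans}}\big\{V-\tfrac12\la\pi,Y\ra\big\},\qquad Q(\xi)=\min_{\pi\in\Pi}\big\{\tfrac12\la\pi,\xi^2\ra+\Psi(\pi)\big\}.
\]
Clearly, $0\le\Psi\le N$ and $0\le Q\le N$. Maximizing over the sources gives
\begin{equation}\label{eq:Psi}
\Psi(\pi)=\max_{t,w}\Big\{F(t)-100\,\Omega(\|z(t)-w\|)-\frac12\sum_jp_jw_j^2\Big\},\qquad p_j=\min\{\Lambda_j(t),\pi_j,\dots,\pi_T\}.
\end{equation}
The numbers $p_j$ are non-decreasing in $j$. Every maximizing plan has $0\le w\le z(t)$, since otherwise clipping $w$ would improve it. So the maximum can be taken over a compact set. A maximizing plan uses a cheapest source whenever $w_j>0$, and it satisfies
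\begin{equation}\label{eq:foc}
p_jw_j=\mu v_j,\qquad\text{where }v=z(t)-w\text{ and }\mu=100\,\ell(\|v\|).
\end{equation}

Fix $\xi$ and any minimizer $\pi$ in the definition of $Q(\xi)$. By the minimax theorem, there is a random plan which almost surely attains $\Psi(\pi)$ and for which $\pi$ minimizes $\la\cdot,\xi^2-\E Y\ra$ over $\Pi$. If $\pi_l=200$, then $Y_l=0$ almost surely, because buying is cheaper. Hence
\begin{equation}\label{eq:kkt}
\E Y\le\xi^2,\qquad\pi_l\,\E Y_l=\pi_l\xi_l^2\ \text{ for all }l,\qquad Q(\xi)=\E V .
\end{equation}
Conversely, any bounded random plan with $\E Y\le\xi'^2$ has $\E V\le Q(\xi')$.

\begin{Lm}\label{Lm:slope}
If $1\le\|\xi_{>m}\|^2\le62$ for some $m\in\{0,\dots,T-1\}$, then $\|\pi\circ\xi\|\ge2/5$.
\end{Lm}
\begin{proof}
If $\pi_l\ge50$ for all $l>m$, the claim is obvious. So let $\min_{l>m}\pi_l<50$.

For a maximizing plan, call $j$ \emph{stocked} if $p_j<\Lambda_j(t)$. If $j$ is stocked and $w_j>0$, then its source is a stock $l\ge j$ with $\pi_l=p_j$. By \eqref{eq:foc} and \eqref{eq:kkt},
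\[
\|\pi\circ\xi\|^2=\E\sum_l\pi_l^2Y_l\ge\E S,\qquad S:=\mu^2\sum_{j\text{ stocked}}v_j^2 .
\]
The event that $m+1$ is stocked and $w_{m+1}>16$ has probability at most $62/256<1/4$. We show that $S\ge1/4$ outside this event. Then $\|\pi\circ\xi\|^2\ge3/16$, which suffices.

Let $k\le m+1$ be the largest index such that $1,\dots,k$ are all stocked; possibly $k=0$. Put $b=\|v\|$ and $y=\|z_{>k}(t)\|$. There are three cases.

\emph{Case 1: $k=m+1$ and $t_1<m+1$.} By \eqref{eq:front}, $v$ vanishes beyond $k$. So $S=(100\,\om(b))^2$. Advance $t$ as in Lemma \ref{Lm:adv}, keeping $w$ fixed. The prices do not increase. By maximality in \eqref{eq:Psi},
\[
\sum_ig_i\dot t_i\le100\,\om(b)\cdot2\sum_ig_i\dot t_i .
\]
Hence $S\ge1/4$.

\emph{Case 2: $k\le m$.} Then $100\,\ell(y)=\Lambda_{k+1}(t)=p_{k+1}<50$. Hence $y>2$, and $p_j\ge100\,\ell(y)$ for all $j>k$.

\emph{Case 3: $k=m+1$ and $t_1\ge m+1$.} Then $w_k\le16$ and $z_k(t)\ge32$. So $b\ge v_k\ge16\ge w_k$. By \eqref{eq:foc}, $p_j\ge p_k\ge\mu$ for all $j>k$.

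We claim that $y\le b/2$ in Cases 2 and 3. Suppose not. Then $y>1$ and $\ell(b)\ge\ell(2y)\ge\ell(y)/2$. So $\mu$ and all $p_j$ with $j>k$ are at least $50\,\ell(y)$. Cut $t$ at $k$ as in Lemma \ref{Lm:cut}, and put $w'=\min\{w,z(t')\}$. Then $z(t')$ and $w'$ vanish beyond $k$, and $0\le z(t')-w'\le v$. The numbers $p_1,\dots,p_k$ do not increase, because these indices were stocked. Since $\ell$ is non-increasing, $\Omega(b)-\Omega(b')\ge\frac12\ell(b)(b^2-b'^2)$ for $b'\le b$. Therefore the expression in \eqref{eq:Psi} increases by at least
\[
\frac12\sum_{j>k}(\mu v_j^2+p_jw_j^2)-10y\om(y)\ge\frac{25}2\,\ell(y)y^2-10y\om(y)>0 ,
\]
where we used $v_j^2+w_j^2\ge z_j^2/2$. This contradicts maximality and proves the claim.

In both cases we now have $b\ge1$ and $\|v_{>k}\|\le y\le b/2$. Hence $S\ge\frac34\mu^2b^2=\frac34(100\,\om(b))^2\ge1/4$.
\end{proof}

\begin{Lm}\label{Lm:smooth}
Let $s>0$ and $\pi^s_l=\min\{\pi_l,100\,\ell(s)\}$. Then $\|(\pi-\pi^s)\circ\xi\|\le C\om(s)$ and, for all $\xi'\in\R^T_+$,
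\[
\big|Q(\xi')-Q(\xi)-\tfrac12\la\pi^s,\xi'^2-\xi^2\ra\big|\le Ce_s(\|\xi'-\xi\|).
\]
\end{Lm}
\begin{proof}
\emph{Upper estimate.} Fix $t$ and $0\le w\le z(t)$, and let $y_j=\|z_{\ge j}(t)\|$, with $y_{T+1}=0$. Replacing $\pi$ by $\pi^s$ changes $p_j$ only if $\Lambda_j(t)>100\,\ell(s)$, which implies $y_j<s$. So the expression in \eqref{eq:Psi} increases by at most
\[
50\sum_{j:\,y_j<s}\ell(y_j)(y_j^2-y_{j+1}^2)\le100\int_0^s\ell(u)u\,du\le100\,s\om(s).
\]
Thus $\Psi(\pi^s)\le\Psi(\pi)+100\,s\om(s)$. Using $\pi^s$ in the definition of $Q(\xi')$, we obtain
\begin{equation}\label{eq:U}
Q(\xi')\le Q(\xi)+\tfrac12\la\pi^s,\xi'^2-\xi^2\ra+100\,s\om(s).
\end{equation}

\emph{Lower estimate.} The gradient $\ell(\|v\|)v$ of $\Omega(\|v\|)$ has modulus of continuity $3\om$. Indeed, for $\|v\|\ge\|v'\|>0$, the difference of the gradients has norm at most
\[
\om(\|v\|)-\om(\|v'\|)+\om(\|v'\|)\min\{2,\|v-v'\|/\|v'\|\}\le3\om(\|v-v'\|).
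\]
Take the random plan from \eqref{eq:kkt}. Put $w_j'=w_j\xi_l'/\xi_l$ if $\sigma(j)=l$ and $\xi_l>0$, and $w_j'=w_j$ otherwise. The new plan satisfies $\E Y'\le\xi'^2$ and $\E\|w'-w\|^2\le\|\xi'-\xi\|^2$. By \eqref{eq:es} and \eqref{eq:foc}, its value satisfies
\[
V'\ge V+\la p\circ w,w'-w\ra-Ce_s(\|w'-w\|).
\]
By \eqref{eq:kkt}, $\E\la p\circ w,w'-w\ra=\la\pi\circ\xi,\xi'-\xi\ra$. Since $e_s(u)$ is affine in $u^2$, taking expectations gives
\begin{equation}\label{eq:L}
Q(\xi')\ge Q(\xi)+\la\pi\circ\xi,\xi'-\xi\ra-Ce_s(\|\xi'-\xi\|).
\end{equation}

\emph{Comparison.} We have
\[
0\le\tfrac12\la\pi^s,\xi'^2-\xi^2\ra-\la\pi^s\circ\xi,\xi'-\xi\ra\le50\,\ell(s)\|\xi'-\xi\|^2 .
\]
Apply \eqref{eq:U} and \eqref{eq:L} with $\xi'-\xi$ of length $s$ in the direction of the non-negative vector $(\pi-\pi^s)\circ\xi$. This gives $\|(\pi-\pi^s)\circ\xi\|\le C\om(s)$. By \eqref{eq:es}, we may therefore replace $\pi$ by $\pi^s$ in \eqref{eq:L}, at the cost of a larger $C$. The last display and \eqref{eq:U} finish the proof.
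\end{proof}

\subsection{Hard Function}

Let $\vartheta(u)=u$ for $u\le2$, let $\vartheta'(u)=(6-u)/4$ on $[2,6]$, and let $\vartheta(u)=4$ for $u\ge6$. For $x\in\R^T$, put $x_0=6$ and define
\[
a_j=(x_j-1)_+,\qquad b_j=(\vartheta(x_{j-1})+\vartheta(x_j)-2)_+\le6,\qquad\xi_j(x)=(a_j^2+b_j^2)^{1/2}.
\]
Let $q(x)=Q(\xi(x))$ and
\[
f_0(x)=-q(x)+\chi(x),\qquad\chi(x)=\Big(1+\sum_j\big(-x_j-\tfrac12\big)_+^2\Big)^{1/2}-1 .
\]

\begin{Lm}\label{Lm:f0}
The function $f_0$ has the following properties.
\begin{itemize}
\item[(a)] $f_0\ge-N$ and $f_0(0)\le0$.
\item[(b)] $\nabla f_0$ has modulus of continuity $C\om$, and $\|\nabla f_0\|\le C\om(N)$.
\item[(c)] If $x_T<6$, then $\|\nabla f_0(x)\|\ge1/20$.
\item[(d)] If $|x_j|<1/2$ for all $j\ge i$, then $f_0(x)=f_0(x_1,\dots,x_i,0,\dots,0)$.
\item[(e)] $\la\nabla f_0(x),x\ra\ge-CN$.
\end{itemize}
\end{Lm}
\begin{proof}
Property (a) is immediate. In (d), we have $\xi_j=0$ for $j>i$ at both points, and $\chi$ has the same value at both.

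(b) The map $\xi(\cdot)$ is $3$-Lipschitz. For $\pi\ge0$, the gradient $g(\pi,x)$ of $\frac12\la\pi,\xi(x)^2\ra$ has the non-negative entries
\[
g_j(\pi,x)=\pi_j\big(a_j+b_j\vartheta'(x_j)\big)+\pi_{j+1}b_{j+1}\vartheta'(x_j),
\]
where the last term is absent for $j=T$. It is linear in $\pi$, and it is $C\max_j\pi_j$-Lipschitz in $x$. If $x_j\le2$, then $\vartheta'(x_j)=1$. If $x_j>2$, then $a_j>1$ and $\xi_j\le7a_j$. Hence
\begin{equation}\label{eq:g}
\tfrac17\|\pi\circ\xi(x)\|\le\|g(\pi,x)\|\le3\|\pi\circ\xi(x)\| .
\end{equation}
Let $\pi$ be a minimizer for $Q(\xi(x))$. By Lemma \ref{Lm:smooth} and \eqref{eq:g}, $\|g(\pi,x)-g(\pi^s,x)\|\le C\om(s)$. The map $g(\pi^s,\cdot)$ is $C\ell(s)$-Lipschitz. So Lemma \ref{Lm:smooth} and \eqref{eq:es} give, for all $s>0$ and all $v$,
\begin{equation}\label{eq:q}
|q(x+v)-q(x)-\la g(\pi,x),v\ra|\le Ce_s(\|v\|).
\end{equation}
Taking $s=\|v\|$, we see that $q$ is differentiable and $\nabla q(x)=g(\pi,x)$. Next, let $s=\|x-x'\|=\|v\|$. Apply \eqref{eq:q} at $x$ to the points $x'$ and $x'+v$, and at $x'$ to the point $x'+v$. This gives $\la\nabla q(x)-\nabla q(x'),v\ra\le Cs\om(s)$, so $\nabla q$ has modulus $C\om$. Taking $s=\|v\|=N$ in \eqref{eq:q} and using $0\le q\le N$, we get $\|\nabla q\|\le C\om(N)$. Finally, $\nabla\chi$ is $1$-Lipschitz and bounded by $1$, so it has modulus $2\om$.

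(c) Both $-\nabla q$ and $\nabla\chi$ have non-positive entries, so they cannot cancel. If some $x_j<-1$, then $\|\nabla\chi(x)\|\ge1/\sqrt5$. Otherwise let $j\in\{0,\dots,T-1\}$ be the last index with $x_j\ge6$. Then $\xi_{j+1}\ge b_{j+1}\ge1$, and $\xi_l^2\le25+36$ for all $l>j$. Let $m$ be the largest index with $\|\xi_{>m}\|\ge1$. Then $j\le m<T$ and $\|\xi_{>m}\|^2\le62$. Lemma \ref{Lm:slope} and \eqref{eq:g} give $\|\nabla q(x)\|\ge2/35$.

(e) We have $\la\nabla\chi(x),x\ra\ge0$, $x_j\vartheta'(x_j)\le6$ and $x_ja_j\le2a_j^2+1$. Also $\la\pi,\xi^2\ra\le2Q(\xi)\le2N$, because $\Psi\ge0$. Hence $\la\nabla q(x),x\ra\le4N+CT\le CN$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:low}]
Let $B=C_1N$, where $C_1\ge1$ is a sufficiently large absolute constant. For $x\in\R^d$, put $\tau=(1+\|x\|^2/B^2)^{-1/2}$ and $\kappa(x)=\tau x$, so that $\|\kappa(x)\|<B$. For a $d\times T$ matrix $U$ with orthonormal columns $u_1,\dots,u_T$, let
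\[
f_U(x)=f_0(U^{\top}\kappa(x))+\sqrt{B^2+\|x\|^2}-B .
\]
By (a), its gap is at most $N$. Its gradient is
\[
\nabla f_U(x)=M(x)U\nabla f_0(U^\top\kappa)+\kappa/B,\qquad M(x)=\tau(\mathrm{Id}-\kappa\kappa^\top/B^2).
\]
The matrix $M(x)$ is the Jacobian of $\kappa$. It is symmetric, has spectrum in $[\tau^3,1]$, satisfies $M\kappa=\tau^3\kappa$, and is $C/B$-Lipschitz in $x$. Since $\om(N)\min\{1,u/B\}\le\om(u)$, property (b) shows that $\nabla f_U$ has modulus $C_2\om$ for an absolute constant $C_2\ge1$. Thus $f_U/C_2\in\mathcal F(\om,N)$.

Suppose that $\la u_T,\kappa(x)\ra<6$. If $\|\kappa\|\le B/50$, then $\tau^3\ge0.99$, and (c) gives $\|\nabla f_U(x)\|\ge0.99/20-1/50$. If $\|\kappa\|>B/50$, then (e) gives $\la\nabla f_U(x),\kappa\ra\ge\|\kappa\|^2/B-CN$. For large $C_1$, in both cases
\begin{equation}\label{eq:big}
\|\nabla f_U(x)\|\ge1/100 .
\end{equation}

Choose $U$ uniformly at random. We may assume that the method makes the queries $x^1,\dots,x^{T-1}$ and outputs $x^T$. Consider a simulated run, in which the $i$-th query is answered according to the function obtained from $f_U/C_2$ by replacing $u_{i+1},\dots,u_T$ with zeros. In this run, $x^i$ depends only on $u_1,\dots,u_{i-1}$ and on the random seed of the method. Given these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension greater than $d-T$. By Chebyshev's inequality, with probability at least $1-4T^2B^2/(d-T)$,
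\[
|\la u_j,\kappa(x^i)\ra|<1/2\qquad\text{for all }1\le i\le j\le T .
\]
This probability is at least $0.9$ for a suitable $d=O(N^4)$. On this event, (d) shows that the simulated function coincides with $f_U/C_2$ near each query. By locality and induction, the real run then coincides with the simulated one, and \eqref{eq:big} holds at $x^T$. By averaging, some fixed $U$ has failure probability at least $0.9$. It remains to take $c_0=1/(200C_2)$ and to note that $T\ge\lfloor2^{-12-\sqrt J}N\rfloor$.
\end{proof}

\section{Complexity of Particular Classes}\label{S:Cor}

In this section, $\Tc$ denotes the least number of calls with which a randomized method solves every problem of a class, in every dimension, with probability at least $1/2$. The lower bounds hold for any local oracle. The upper bounds use only values and gradients.

\begin{Cor}\label{Cor:gen}
Fix a modulus $\om$ and $0<\e<c_0\sup\om$. As $\Delta\to\infty$, the complexity of finding a point with $\|\nabla f\|\le\e$ in the class $\mathcal F(\om,\Delta)$ is
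\[
\Tc=\Delta\exp\Bigg(-\Theta\bigg(\Big(\int_1^R\frac{ds}{s\,\om(s)^2}\Big)^{1/2}\bigg)+O(1)\Bigg),\qquad R\om(R)=\Delta .
\]
The implied constants depend only on $\om$ and $\e$. In particular, $\Tc=\Delta^{1-o(1)}$ for every $\om$, and $\Tc=\Theta(\Delta)$ if and only if $\int_1^\infty ds/(s\,\om(s)^2)<\infty$.
\end{Cor}
\begin{proof}
Apply Theorem \ref{Th:up} with $\om(r)=\e/12$ and Theorem \ref{Th:low} with $\om(r)=\e/c_0$. In both cases $J$ is a fixed multiple of the displayed integral plus a constant. The integral is $O(\ln\Delta)$.
\end{proof}

For example, let $\om(s)=s$ on $[0,1]$ and $\om(s)=(1+\ln s)^\alpha$ for $s\ge1$, where $0\le\alpha\le1$. The saving over linear growth in $\Delta$ is $\exp(\Theta((\ln\Delta)^{1/2-\alpha}))$ for $\alpha<1/2$. It is $\exp(\Theta(\sqrt{\ln\ln\Delta}))$ for $\alpha=1/2$, and it is bounded for $\alpha>1/2$.

\begin{Cor}\label{Cor:sm}
Let $\e\le c_0G$ and $N=L\Delta/\e^2\ge1$. For $G$-Lipschitz functions with $L$-Lipschitz gradient and gap at most $\Delta$, the complexity of finding a point with $\|\nabla f\|\le\e$ satisfies
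\[
\Big\lfloor cN\exp\Big(-C\frac\e G\sqrt{\ln N}\Big)\Big\rfloor\le\Tc\le CN\exp\Big(-c\frac\e G\sqrt{\ln N}\Big).
\]
The upper bound is attained by a deterministic method.
\end{Cor}
\begin{proof}
The class is contained in $\mathcal F(\min\{Ls,2G\},\Delta)$. Apply Theorem \ref{Th:up} with $Lr=\e/12$, and use \eqref{eq:Jlip}.

Conversely, the class contains $\mathcal F(\min\{Ls,G\},\Delta)$. Indeed, a differentiable function which is bounded below has $\inf\|\nabla f\|=0$, so the bound on the differences of gradients gives $\|\nabla f\|\le G$. Apply Theorem \ref{Th:low} with $Lr=\e/c_0$, and use \eqref{eq:Jlip}. This requires $N\ge c_0^{-2}$. For smaller $N$, the stated lower bound is zero if $c\le c_0^2$.
\end{proof}

A point $x$ is \emph{$(\delta,\e)$-Goldstein stationary} if some convex combination of Clarke subgradients at points within distance $\delta$ of $x$ has norm at most $\e$.

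\begin{Cor}\label{Cor:gold}
Let $\e\le c_0G/2$ and $N=\Delta/(\delta\e)\ge4$. For $G$-Lipschitz functions with gap at most $\Delta$, the complexity of finding a $(\delta,\e)$-Goldstein stationary point satisfies
\[
\Big\lfloor cN\exp\Big(-C\frac\e G\sqrt{\ln N}\Big)\Big\rfloor\le\Tc\le C\frac{G^2}{\e^2}N\exp\Big(-c\frac\e G\sqrt{\ln N}\Big).
\]
Thus, for fixed $G,\Delta,\e$ and $\delta\to0$, we have $\Tc=\delta^{-1}\exp\big(-\Theta\big(\frac\e G\sqrt{\ln(1/\delta)}\big)\big)$, with absolute constants in $\Theta$.
\end{Cor}
\begin{proof}
If the gradient is $(\e/\delta)$-Lipschitz, a $(\delta,\e)$-Goldstein stationary point has $\|\nabla f\|\le2\e$. So the lower bound follows from Corollary \ref{Cor:sm}.

For the upper bound, we use the procedure MinNorm of \cite[Algorithm 1 and Corollary 2.5]{DDLPY}. Given $x$, it either certifies that $x$ is $(\delta,\e)$-Goldstein stationary, or finds a point at distance $\delta$ from $x$ where $f$ is smaller by at least $\delta\e/4$. With probability at least $1-\gamma$, it makes at most $\lceil64G^2/\e^2\rceil\lceil2\log(1/\gamma)\rceil$ iterations, each with $O(1)$ oracle calls. Its expected cost is therefore $O(G^2/\e^2)$.

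Measure lengths in units of $\delta$ and values in units of $\delta\e/8$. Then MinNorm is a step in the sense of (A1), the gap is at most $8N$, and $f$ is $H$-Lipschitz with the constant $H=8G/\e$. Hence $y^+=y$ satisfies (A3). Apply Lemma \ref{Lm:count} with $I=H^{-2}\ln(8N)$, and then Markov's inequality.
\end{proof}

Three remarks are in order. First, by \eqref{eq:Jlip}, the saving for Lipschitz functions is bounded exactly when $\ln N=O(G^2/\e^2)$. This agrees with the restrictions on $\Delta$ in \cite{Kor,LP}. Second, the two bounds in Corollary \ref{Cor:gold} differ by the factor $G^2/\e^2$, in addition to the constants. This factor is absorbed into the exponent when $\ln N\ge C(G/\e)^2\ln^2(G/\e)$. For $N\le cG^2/\e^2$, the lower bound of \cite{Kor} for zero-respecting methods is stronger than ours. Third, the constant $c$ in Theorem \ref{Th:up} is very small, so the improvement over the gradient method is asymptotic.

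\section*{Conclusion}

For every concave modulus of continuity of the gradient, we have determined the dimension-independent complexity of finding stationary points in Euclidean space, up to absolute constants in the accuracy, the prefactor and the exponent. The count of descent steps can be improved by the factor $\exp(\Theta(\sqrt J))$, and by no more. Unlike the method of \cite{Dv}, ours uses a two-sided oracle, the Euclidean norm, and knowledge of $\om$ and $\Delta$. It remains open whether these requirements can be removed, and what the exact constant in the exponent is.

\end{document}
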